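\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem,mdframed}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{claim}[theorem]{Claim}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{mechanism}[theorem]{Mechanism}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\res}{\mathsf{res}}
\newcommand{\OPT}{\mathsf{OPT}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\eps}{\epsilon}

\title{Welfare in Group Harm-Proof Transaction Fee Mechanisms:\\ The Price of Symmetry}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A transaction fee mechanism (TFM) sells the $k$ slots of a block. Zhang, Park and Wu call a TFM \emph{rational-harm proof} if deviators cannot hurt an honest participant without hurting themselves. Their main construction is a lottery at a fixed price, which ignores how far a bid exceeds that price. We ask whether a truthful TFM that is harm-proof against user coalitions of every size can instead approximate the optimal \emph{welfare}, the total value of the confirmed transactions. The answer depends on symmetry.
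\begin{itemize}[leftmargin=6mm]
\item \emph{Feasibility.} In the MPC-assisted model, with payments computed from all submitted bids, we obtain a $1-\eps$ fraction of the optimal welfare on every input. The mechanism burns all fees, is incentive compatible for users and miners, and is harm-proof against any number of users, with or without a minority of the miners. It needs one of two relaxations. Either the set of accounts is finite, or each transaction is tied to its account and accounts are treated unequally with probability $\eps$.
\item \emph{Impossibility.} Some relaxation is necessary. A weakly symmetric, truthful TFM that accepts arbitrarily many bids and is harm-proof against all user coalitions guarantees no positive fraction of the optimal welfare. The reason is that, in the presence of a zero bid, bids barely high enough to enter the block can crowd out any bid, however high. This holds for all randomized mechanisms, with no regularity assumption.
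\end{itemize}
\end{abstract}

\section{Introduction}

When more transactions are pending than a block can hold, the transaction fee mechanism has to choose among them. One would like it to choose the most valuable ones, to make truthful bidding optimal, and to withstand collusion. These goals conflict. With finite blocks, user incentive compatibility (UIC), miner incentive compatibility (MIC) and the absence of profitable side contracts leave only trivial mechanisms~\cite{CS23}. Running the mechanism by multi-party computation (MPC) does not help once two users can collude~\cite{SCW23}.

Zhang, Park and Wu~\cite{ZPW26} proposed a different guarantee against collusion. Under their \emph{rational-harm proofness} (RHP), a coalition may profit, but no deviation that is at least as good for it as honesty may hurt an outsider. They showed that UIC, MIC, RHP and positive miner revenue are compatible in the MPC-assisted model, for coalitions with at most $k$ users. Their mechanism posts a price and draws the block at random from the bids that meet it.

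That lottery does not sort demand. A user who values inclusion at a million times the posted price has the same chance as one who barely meets it. Price competition seems hard to reconcile with RHP, since the standard example of costless harm is a losing bidder who drives up the price in a second-price auction. This leaves the question
\begin{center}
\emph{Can a truthful, harm-proof TFM give the block to the users who value it most?}
\end{center}
We answer it for user coalitions of unrestricted size.

\subsection{Our Results}

\paragraph{Model at a Glance.}
A block has $k$ slots and each user wants one. A coalition sees the honest bids and may then misreport, withdraw, inject fake bids and randomize. Its utility is the sum of its members' utilities. \emph{Welfare} is the expected total value of the confirmed transactions, so fees are not subtracted even when they are burned. Its optimum $\OPT$ is the sum of the $k$ largest values. A TFM is \emph{weakly symmetric} if it uses the sending accounts only to break ties.

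We use the three variants of RHP from~\cite{ZPW26}: against one user (URHP), against miners (MRHP), and against miners together with at most $d$ users ($d$-CRHP). We write \emph{group RHP} (GRHP) for the same requirement imposed on every coalition of users, with all other users protected. GRHP implies URHP. For an MPC-assisted TFM that burns all fees, it is equivalent to $d$-CRHP for every $d$. Section~\ref{sec:model} has the definitions.

\paragraph{Near-Optimal Welfare Is Feasible.}
Fix a countable set of accounts and weights $\omega_i>0$ that sum to one over this set.

\begin{mdframed}
\begin{mechanism}[Uniform price with a side offer]\label{mec}
The parameters are $\eps\in(0,1)$, a reserve $\res\ge0$ and a miner fee $\phi\in[0,\res]$.
\begin{itemize}[leftmargin=5mm]
\item \textbf{Auction}, with probability $1-\eps$. Among the bids that are at least $\res$, confirm the $k$ highest, or all of them if there are fewer. Break ties uniformly. Each confirmed bid pays the \emph{clearing price}, the larger of $\res$ and the $(k+1)$-st highest bid (zero if there is none). The miners share $\phi$ if some bid is confirmed.
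\item \textbf{Side offer}, with probability $\eps$. Draw an account $i$ with probability $\omega_i$, and a price $\res+X$ with $X$ exponentially distributed. If account $i$ has bid at least this price, confirm its bid at this price.
\end{itemize}
All payments other than $\phi$ are burned.
\end{mechanism}
\end{mdframed}

\begin{theorem}[Feasibility]\label{thm:feasible}
Consider the MPC-assisted model, with payments computed from all submitted bids. Suppose that either \textup{(i)} there are finitely many accounts and their weights are equal, or \textup{(ii)} each user's real transaction is tied to its own account. Then Mechanism~\ref{mec} satisfies UIC, MIC, GRHP, MRHP and $d$-CRHP for every $d\le k$. If $\phi=0$, it satisfies $d$-CRHP for every $d$. Its welfare is at least
\[
(1-\eps)(\OPT-k\cdot\res)
\]
on every input, and its expected miner revenue is $(1-\eps)\phi$ whenever some bid is at least $\res$.
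\end{theorem}

Setting $\res=\phi=0$ gives a $1-\eps$ fraction of the optimum. Setting $\phi>0$ gives all the incentive, harm and revenue properties of the lottery in~\cite{ZPW26}. In case (i) the mechanism is symmetric, but the number of bids is bounded. In case (ii) it can accept any number of bids, but the side offer then violates weak symmetry.

\paragraph{Exact Symmetry Destroys the Guarantee.}
Our main technical result shows that such a relaxation cannot be avoided. The \emph{entry price} of a bid vector is the infimum of the amounts with which one more bid has a positive chance of confirmation.

\begin{theorem}[Impossibility]\label{thm:spam}
Consider a weakly symmetric, possibly randomized TFM with block size $k$ that accepts arbitrarily many bids and satisfies UIC and GRHP. Let $Y$ be a bid vector that contains a zero bid, and let $t$ exceed its entry price. For every $v\ge0$ and $\eta>0$, there is a finite set $F$ of bids, each below $t$, such that a bid of $v$ placed against $Y$ and $F$ is confirmed with probability less than $\eta$.
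\end{theorem}

The bids in $F$ pay at most $kt$ in total, whatever $v$ is. Thus a user cannot buy protection from cheap spam.

\begin{corollary}\label{cor:welfare}
For every TFM as in Theorem~\ref{thm:spam}, every $\rho>0$ and every $B\ge0$, there is a value vector on which the welfare is less than $\rho\cdot\OPT-B$.
\end{corollary}

Only users deviate in the proof, so both statements hold with or without MPC.

\paragraph{RHP and Weak RHP Are Far Apart.}
Weak RHP~\cite{ZPW26} constrains only strictly profitable deviations. The ordinary $(k+1)$-st price auction with burned fees is symmetric, attains $\OPT$, and is weakly RHP against every user coalition (Corollary~\ref{cor:weak}). So, under symmetry, also forbidding harmful deviations that exactly break even takes the best welfare ratio from $1$ to $0$.

\paragraph{Organization.}
Section~\ref{sec:overview} sketches the proofs and Section~\ref{sec:model} sets up the model. Sections~\ref{sec:feasible} and~\ref{sec:impossible} prove the two theorems.

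\subsection{Design Implications and Rationale}

\noindent\textbf{Implications for protocol design.}
Weak symmetry and an unlimited supply of accounts look like harmless idealizations. Under group harm-proofness they decide the answer. Theorem~\ref{thm:feasible}(i) allows any finite set of accounts, such as all $256$-bit strings, and a coalition may use every account that the honest users have left free.

\smallskip\noindent\textbf{Scope of the construction.}
RHP asks that harm have a positive cost, and says nothing about the size of that cost. In our mechanism a losing bidder who raises the price bears a cost proportional to $\eps\omega_i$, which is tiny when there are many accounts. The miners earn at most one reserve price per block, as in~\cite{ZPW26}.

\smallskip\noindent\textbf{Scope of the impossibility.}
The proof uses randomized deviations by arbitrarily large coalitions of users. It does not settle the case of a fixed bound on coalition size. When miners have revenue, it also does not cover mechanisms that resist large coalitions only if they contain a miner.

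\subsection{Additional Related Work}

\noindent\textbf{Collusion resistance.}
Roughgarden~\cite{Rou21} formulated the incentive requirements for TFMs. Impossibility results for several notions of collusion resistance appear in~\cite{CS23,SCW23,GY24,CRS24}. In classical auctions, Goldberg and Hartline~\cite{GH05} showed that ruling out profitable collusion with side payments forces posted prices. Theorem~\ref{thm:feasible} shows that ruling out harmful collusion does not.

\smallskip\noindent\textbf{Strict truthfulness and bidding rings.}
Our side offer is the random-price device of Becker, DeGroot and Marschak~\cite{BDM64}. Mixing a strictly truthful component into a mechanism is a known idea~\cite{NST12}. The closest construction is that of Fiat, Karlin, Koutsoupias and Vidali~\cite{FKKV13}. They mix VCG with a strongly truthful offer to one of $n$ fixed bidders, and obtain approximate protection against slightly spiteful individuals. Kudva, Dowling and Aswani~\cite{KDA25} show that a ring colluding for profit in a multi-unit VCG auction does not lower the outsiders' utilities. We need an exact guarantee for every randomized deviation that at least breaks even, including those with fake bids. Lemma~\ref{lem:price} supplies the inequality for this.

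\smallskip\noindent\textbf{Nonbossiness and spite.}
Paes Leme, Schneider and Zhang~\cite{PSZ23} and Aradhye, Lagziel and Solan~\cite{ALS25} characterize single-item mechanisms that withstand an individual's secondary goals as sequential posted prices. The latter deduce that anonymous deterministic mechanisms of this kind never sell. Similarly,~\cite{ZPW26} shows that deterministic, weakly symmetric TFMs with UIC and URHP confirm nothing under congestion. Lotteries escape these two impossibilities. Theorem~\ref{thm:spam} covers all randomized mechanisms, under the stronger hypothesis of GRHP.

\section{Technical Overview}\label{sec:overview}

\subsection{Feasibility}

A coalition affects the outsiders in a uniform-price auction only through the price. We show that moving the price from $p$ to $p'$ gains it at most $q(p-p')$, where $q$ is the number of slots that outsiders do not win under honest bidding. This bound is linear, so it survives randomization. If $q\ge1$, a coalition that breaks even cannot have raised the expected price. If $q=0$, the coalition can raise the price for free, but it has no way to profit. Any positive penalty for lying then deters it. The side offer supplies that penalty, and its fixed weights give no bid a new way to affect another.

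\subsection{Impossibility}

Fix a user $j$. Adding many high bids drives its utility to zero. We must show that low bids can do the same. The difficulty is that $j$'s utility may depend on the other bids in an arbitrary way: it may jump, and a rival who bids more may even help $j$.

The basic tool is that a coalition can mix a profitable deviation with a harmful one. Under symmetry it can always wipe out an outsider at bounded cost, by flooding the block with copies of the outsider's bid. Every profitable deviation must therefore \emph{help} each outsider with positive utility, by a definite amount. We use this in three steps.

First, suppose that some user can harm $j$ very cheaply. We add newcomers just above the entry price $w$. A coalition of this user and the newcomers can always withdraw the newcomers and do the cheap harm, so it can have almost no profitable deviations. It follows that the newcomers cannot influence anyone gradually. As the block is finite, they must eventually influence one another. We show that this happens by a jump: one more bid, arbitrarily close to $w$, does as much harm to $j$ as the cheap deviation did (Section~\ref{sec:cheap}).

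Second, such a jump holds the entry price in place. If lowering some user's bid reduced the entry price, a suitable coalition could profit while restoring the old price and shutting out an honest user (Section~\ref{sec:stable}).

Third, we lower the high bids to just above $w$, one at a time. The entry price and the jump both survive (Section~\ref{sec:lower}). In the end only bids close to $w$ have been added, and $w$ is at most the original entry price.

\section{Model and Preliminaries}\label{sec:model}

\subsection{Transaction Fee Mechanism}

We write $a^+=\max\{a,0\}$. A bid is a nonnegative amount sent from an account, and each account sends at most one bid. A TFM maps a finite set of bids to a random outcome. At most $k$ bids are confirmed. A confirmed bid pays between zero and its amount, and the others pay nothing. The miners receive at most the total payment, and the rest is burned. The TFM \emph{accepts arbitrarily many bids} if there are infinitely many accounts.

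\paragraph{Weak Symmetry.}
A TFM is weakly symmetric if the distribution of the multiset of triples (amount, confirmation, payment) depends only on the multiset of amounts. We use one consequence. If a bid's amount is unique, its confirmation probability and expected payment depend only on that amount and the multiset of the other amounts.

\subsection{Game Induced by a TFM}

Honest users bid their values, and honest miners submit nothing. The coalition sees the honest bids before it acts. Each of its users may submit its real transaction with any amount or withdraw it. The coalition may also send fake bids, which have value zero, from any unused accounts. It may randomize.

In the MPC-assisted model of~\cite{SCW23}, an ideal functionality then computes the outcome from all the bids, and the miners split the revenue equally. As in~\cite{ZPW26}, there are at least three miners and a coalition contains fewer than half of them. The syntax of~\cite{ZPW26} computes payments from the bids in the block; see Remark~\ref{rem:block}.

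\subsection{Utility, Incentive Compatibility and Harm-Proofness}

A user's utility is its value if its real transaction is confirmed, minus all its payments. A miner's utility is its revenue minus its payments. All utilities are expectations. The \emph{gain} of a player or coalition is its utility under a deviation minus its utility when everyone is honest. UIC says that no single user has a deviation with positive gain, and MIC says the same of coalitions of miners.

\begin{definition}[RHP~\cite{ZPW26}]
A TFM is RHP against a coalition $\C$ if, on every value vector, every strategy that gives $\C$ a nonnegative gain also gives each protected outsider a nonnegative gain. It is \emph{weakly} RHP if this holds for the strategies that give $\C$ a positive gain.
\end{definition}

For URHP the coalition is one user, and for GRHP it is any set of users. In both cases the other users are protected. For MRHP the coalition is a nonempty set of miners, and for $d$-CRHP it also contains between one and $d$ users. In these two cases all other users and miners are protected. If all fees are burned, miners add neither utility nor strategies to a coalition. This is why GRHP is then equivalent to $d$-CRHP for all $d$.

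\subsection{Myerson's Lemma}

We use Myerson's lemma~\cite{Mye81} in terms of utilities, which removes any dependence on tie-breaking.

\begin{lemma}\label{lem:myerson}
In a weakly symmetric UIC mechanism, the utility $u(v;Y)$ of a truthful user depends only on its value $v$ and the multiset $Y$ of the other amounts. Fix the accounts, and let $x(v)$ be the user's confirmation probability.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=8mm]
\item The function $u(\cdot\,;Y)$ is convex, nondecreasing, $1$-Lipschitz and zero at $0$. It has subgradient $x(v)$ at $v$.
\item A user of value $v$ who reports $z$ obtains $u(z;Y)+(v-z)x(z)$, and so loses at most
\[
e(v,z):=(v-z)\bigl(x(v)-x(z)\bigr)\le|v-z|.
\]
If an interval is partitioned into cells of length at most $\delta$, the values of $e$ on the cells sum to at most $\delta$.
\item If $Y$ contains $n$ bids of amount $t$, then $u(v;Y)\le tk/(n+1)$ for all $v\le t$.
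\end{enumerate}
\end{lemma}

\begin{proof}
For fixed accounts, UIC makes the truthful utility a maximum of affine functions of $v$ with slopes in $[0,1]$. This gives (a), and (b) follows because $x$ is nondecreasing. By weak symmetry the utility is independent of the accounts when $v\notin Y$, and by continuity it is so for all $v$. For (c), the $n+1$ truthful users of value $t$ have equal utilities, whose sum is at most $tk$.
\end{proof}

Summing second-order losses as in (b) is standard. It underlies, for example, the zero-revenue theorem of~\cite{CS23}.

\section{Feasibility in the MPC-Assisted Model}\label{sec:feasible}

We first study the auction branch, ignoring miner revenue. When the clearing price is $p$, every bid above $p$ is confirmed and no bid below $p$ is. A truthful user of value $v$ therefore has utility $(v-p)^+$.

\begin{lemma}\label{lem:price}
Fix a value vector, a coalition $\C$ and one honest run of the auction. Let $p$ be its clearing price, and suppose that $k-q$ outsiders are confirmed. If $\C$ deviates and the clearing price becomes $p'$, then $\C$ gains at most $q(p-p')$.
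\end{lemma}

\begin{proof}
Suppose that $q'$ bids of $\C$ are confirmed under the deviation. A real one yields $v_i-p'\le(v_i-p)^++(p-p')$, and a fake one yields $-p'\le p-p'$. So the gain is at most $q'(p-p')$.

If $p'<p$, each outsider confirmed in the honest run has value at least $p$ and is still confirmed. Hence $q'\le q$. If $p'>p$, then $p'>\res$ and the block is full. Each confirmed outsider has value above $p$ and was confirmed in the honest run. Hence $q'\ge q$. In both cases $q'(p-p')\le q(p-p')$.
\end{proof}

\begin{corollary}\label{cor:weak}
The auction branch alone, with $\res=\phi=0$, is weakly RHP against every coalition of users.
\end{corollary}

\begin{proof}
A positive gain forces $\E[p']<p$. Then $\E(v-p')^+\ge(v-\E[p'])^+\ge(v-p)^+$ for every $v$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:feasible}]
In case (i), moving a transaction to another account changes nothing. We may therefore assume that real transactions stay on their own accounts. The welfare and revenue claims follow directly from the auction branch.

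In the side offer, a truthful user's utility depends only on its own value and account. No deviation affects an outsider there. Honest behavior is optimal for every coalition at every realized price. Moreover, the price has positive density on $(\res,\infty)$. So a pure strategy incurs a strictly positive loss in the side offer unless no fake bid exceeds $\res$ and each real bid $b_i$ satisfies $\max\{b_i,\res\}=\max\{v_i,\res\}$. Here a withdrawal counts as $b_i=0$. A strategy with zero loss thus leaves the clearing price unchanged.

\smallskip\noindent\textbf{UIC.}
Let $\pi$ be the larger of $\res$ and the $k$-th highest bid of the other users. If the user's real bid is confirmed in the auction, the price is at least $\pi$. So no strategy earns more than $(v-\pi)^+$ there, and truthful bidding earns that much. Truthful bidding is also optimal in the side offer.

\smallskip\noindent\textbf{MIC.}
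If some user bids at least $\res$, fake bids cannot change the revenue. Otherwise revenue arises only when a fake bid is confirmed, and that bid pays at least $\res\ge\phi$.

\smallskip\noindent\textbf{GRHP.}
Let $D\ge0$ be the side-offer loss of the coalition's realized pure strategy. By Lemma~\ref{lem:price}, its gain apart from miner revenue is at most
\[
(1-\eps)\,\E[q(p-p')]-\eps\,\E[D].
\]
Suppose that this gain is nonnegative. If $q\ge1$, then $\E[p']\le p$. If $q=0$, then $D=0$ and $p'=p$ almost surely. In both cases $\E(v-p')^+\ge(v-p)^+$ for all $v$, so no outside user is harmed. The argument also applies to coalitions that contain miners, whenever their revenue is unchanged.

\smallskip\noindent\textbf{MRHP and $d$-CRHP.}
If $\phi=0$, or if some outside user has value at least $\res$, no deviation changes the revenue. The previous paragraph then applies, and no miner is harmed.

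Otherwise all outside users have zero honest utility and cannot be harmed. If no colluding user has value at least $\res$, the same holds for the honest miners. In the remaining case, $d\le k$ implies that the honest auction confirms every colluding user of value at least $\res$ at price $\res$, and pays the fee $\phi$. This is the best possible outcome for the coalition. An auction that confirms nothing is strictly worse, because the coalition loses its share of $\phi>0$. A deviation with nonnegative gain therefore keeps the block nonempty almost surely in the auction branch, and the honest miners keep their revenue.
\end{proof}

\begin{remark}\label{rem:block}
Suppose that payments must be computed from at most $k$ included bids and the functionality's coins. For $k\ge2$, run Mechanism~\ref{mec} with $k-1$ slots and include the price-setting bid without confirming it. Theorem~\ref{thm:feasible} then applies with $k-1$ in place of $k$, which reduces $\OPT$ by at most a $1/k$ fraction.
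\end{remark}

\section{Impossibility Under Weak Symmetry}\label{sec:impossible}

Throughout this section the TFM is as in Theorem~\ref{thm:spam}. A \emph{profile} is a finite set of truthful users that includes a fixed user of value zero, the \emph{dummy}. We write $Z+z$ for the profile $Z$ with a newcomer of value $z$, and $Z+F$ for $Z$ with a set $F$ of newcomers. A user $b\in Z$ has value $v_b$ and utility $u_b(Z)$, and is \emph{active} if $u_b(Z)>0$. By Lemma~\ref{lem:myerson}, the entry price of $Z$ is
\[
r(Z)=\sup\{z:u(z;Z)=0\}\in[0,\infty],
\]
and $u(z;Z)\le(z-r(Z))^+$. A newcomer of value $z$ is \emph{null} for $Z$ if $z<r(Z)$ or $z=0$.

\subsection{Useful Lemmas and Proof of Theorem~\ref{thm:spam}}

\begin{lemma}\label{lem:basic}
Let $Z$ be a profile.
\begin{enumerate}[label=\textup{(\alph*)},leftmargin=8mm]
\item A null newcomer changes the utility of no user in $Z$.
\item If $b$ is active in $Z$, so is every $a\in Z$ with $v_a\ge v_b$.
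\item If $b$ is active in $Z$, then $r(Z)\le v_b$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) A null bid pays nothing and has zero utility. The dummy can inject it for free at $Z$, and the newcomer can withdraw it for free at $Z+z$. Neither change may harm anyone.

(b) If $a$ is inactive, it loses nothing by reporting $v_b$, so $b$ stays active. The utility of $b$ is then $u(v_b;Z\setminus\{a\})\le u(v_a;Z\setminus\{a\})=0$, a contradiction.

(c) Otherwise a newcomer of value $v_b$ is null. By (a), $0<u_b(Z+v_b)=u(v_b;Z)=0$.
\end{proof}

\begin{lemma}[Mixing]\label{lem:mix}
Suppose that a coalition has a deviation that gains at least $g>0$ and gives an outsider $j$ a gain of $h$. Then any deviation that loses at most $c\ge0$ harms $j$ by at most $ch/g$.
\end{lemma}

\begin{proof}
Play the two deviations with probabilities proportional to $c$ and $g$, respectively. The coalition's gain is nonnegative, so that of $j$ is too.
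\end{proof}

From now on $H$ denotes an upper bound on the values under consideration, and $K=3kH$.

\begin{lemma}[Sharing]\label{lem:share}
Suppose that a deviation gains a coalition at least $g>0$ and changes an outsider's utility from $u$ to $u'$. Then $u'-u\ge gu'/K\ge gu/K$.
\end{lemma}

\begin{proof}
The coalition can also withdraw and inject $n$ copies of the outsider's bid. It gives up at most $kH$ in utility and pays at most $kH$. By Lemma~\ref{lem:myerson}(c), the outsider's utility tends to zero as $n\to\infty$. Lemma~\ref{lem:mix} gives $gu\le2kH(u'-u)$. Since $g\le kH$, we obtain $gu'\le3kH(u'-u)$.
\end{proof}

The next statement is the main technical lemma. It differs from Theorem~\ref{thm:spam} in that the entry price is measured with the victim present.

\begin{lemma}\label{lem:key}
Let $Z$ be a profile, $j\in Z$, $t>r(Z)$ and $c>0$. There is a finite set $F$ of newcomers with values below $t$ such that $u_j(Z+F)<c$.
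\end{lemma}

We first derive the results of the introduction from it.

\begin{proof}[Proof of Theorem~\ref{thm:spam}]
Let $\psi(v)=\inf_Fu(v;Y+F)$, where $F$ ranges over finite sets of newcomers with values below $t$. The function $\psi$ is $1$-Lipschitz, and it vanishes on $[0,t]$ by Lemma~\ref{lem:myerson}(c).

Suppose that $\psi(v)>0$. Then $r(Y+v+F)\ge t$ for every such $F$, since otherwise Lemma~\ref{lem:key} would push this user's utility below $\psi(v)$. So the members of any $F$ can be added to $Y+v$ one at a time as null newcomers. This gives $\psi(v)=u(v;Y)\ge u(t;Y)>0$.

Thus the continuous function $\psi$ takes no value strictly between $0$ and $u(t;Y)$, and it must vanish identically. Finally, by Lemma~\ref{lem:myerson}(a), a bid of $v$ is confirmed against $Y+F$ with probability at most $u(v+1;Y+F)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:welfare}]
Let $Y$ consist of the dummy. If $r(Y)=\infty$, the welfare at $Y+v$ is zero for every $v$. Otherwise apply Theorem~\ref{thm:spam} with $t=r(Y)+1$ and $\eta=1/v$. The welfare at $Y+v+F$ is at most $kt+1$, while $\OPT\ge v$. In both cases let $v\to\infty$.
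\end{proof}

The rest of the section proves Lemma~\ref{lem:key}. All values lie in $[0,H]$, and the number denoted $w$ is always less than $H$.

\subsection{Cheap Harm Forces a Jump at the Entry Price}\label{sec:cheap}

\begin{lemma}\label{lem:cheap}
Let $s$ and $j$ be distinct users of a profile $Z$, with $\sigma=u_s(Z)>0$ and $w=r(Z)$. Suppose that $s$ has a misreport that harms $j$ by $\ell>0$ and costs $s$ at most $\alpha:=\sigma\ell/(100K)$. Then there are $N\ge0$ and $t>w$ such that the following hold for every set $T$ of $N$ newcomers with values in $(w,t]$.
\begin{enumerate}[label=\textup{(\roman*)},leftmargin=8mm]
\item Every user of $Z$ has the same utility in $Z+T$ as in $Z$, and $r(Z+T)=w$.
\item There are $z>w$ arbitrarily close to $w$ such that $u_j(Z+T+z)\le u_j(Z)-\ell$ and the $N+1$ newcomers have total utility at most $\alpha$.
\end{enumerate}
\end{lemma}

Put $\theta=\sigma/K\le1/3$, so that $\alpha=\theta\ell/100\le\min\{\sigma,\ell\}/300$. A \emph{flood} is a finite set $F$ of newcomers, and $U(F)$ is its total utility in $Z+F$. We say that $F$ is
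\begin{itemize}[leftmargin=6mm,itemsep=0pt]
\item \emph{light} if $U(F)\le\alpha$ and $u_s(Z+F)\le\sigma+\alpha$;
\item a \emph{crash} if $u_j(Z+F)\le u_j(Z)-\ell$;
\item \emph{good} if it is light and not a crash.
\end{itemize}
We prove four claims about floods and then the lemma.

\begin{claim}\label{cl:step}
Let $C=1+6K/(\theta\ell)$ and let $F$ be good. Suppose that the users in some $A\subseteq F$ change their bids at $Z+F$, with total gain at least $-c$, where $c\ge0$. Then their total gain is at most $Cc$, and so is the gain of each user outside $A$.
\end{claim}

\begin{proof}
The coalition $F\cup\{s\}$ can \emph{exit}: $F$ withdraws and $s$ makes the given misreport. The coalition then earns at least $\sigma-\alpha$, so it loses at most $3\alpha$. As $F$ is not a crash, exiting harms $j$ and must be strictly unprofitable. Hence $u_s(Z+F)>\sigma-2\alpha\ge\sigma/2$.

Let $h_0=u_j(Z)-u_j(Z+F)$. If $h_0>\alpha$, then $F\cup\{j\}$ gains at least $h_0-\alpha$ by withdrawing $F$. Lemma~\ref{lem:share} gives $\theta(h_0-\alpha)\le\sigma-u_s(Z+F)<2\alpha$. In any case $h_0<\alpha+2\alpha/\theta<\ell/2$. So exiting harms $j$ by at least $\ell/2$. In particular, $u_j(Z+F)\ge\ell/2$.

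Now let $h$ be the gain of $j$ when $A$ changes its bids. Suppose that $h>c$. Then $A\cup\{j\}$ gains at least $h-c$. By Lemma~\ref{lem:share}, $s$ gains at least $\theta(h-c)/2$ and no member of $F\setminus A$ loses. So $F\cup\{s\}$ gains at least $\theta(h-c)/2-c$. Comparing this deviation with exiting, Lemma~\ref{lem:mix} gives
\[
\theta(h-c)/2-c\le6\alpha h/\ell=0.06\,\theta h.
\]
Therefore $h\le3c/\theta$, and this bound also holds when $h\le c$.

By Lemma~\ref{lem:share}, a coalition that contains $A$ but not $j$ now gains at most $6Kc/(\theta\ell)$ from the change. Apply this to $A$ and to each $A\cup\{b\}$ with $b\ne j$.
\end{proof}

\begin{claim}\label{cl:walk}
Let the value of one member of a flood range over a closed interval. Suppose that the flood is good at both endpoints and at all but finitely many other points. Then every other user has the same utility at the two endpoints.
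\end{claim}

\begin{proof}
Partition the interval at good points into cells of length at most $\delta$. Apply Claim~\ref{cl:step} across each cell in both directions. By Lemma~\ref{lem:myerson}(b), each other user's utility changes by at most $C\delta$ in total. Let $\delta\to0$.
\end{proof}

\begin{claim}\label{cl:low}
A light crash has no active member with value below $w$.
\end{claim}

\begin{proof}
Suppose that $b$ is such a member of $F$. It is null for $Z$. So $(F\setminus\{b\})\cup\{j\}$ gains at least $\ell-\alpha>0$ by withdrawing $F\setminus\{b\}$, and the utility of $b$ drops to zero. This contradicts GRHP.
\end{proof}

\begin{claim}\label{cl:light}
There is $\zeta>0$ such that every flood with values in $[0,w+\zeta]$ is light.
\end{claim}

\begin{proof}
Choose $\zeta\le\min\{H-w,\ \alpha/(2k(C+1))\}$, with $\zeta<w$ if $w>0$. Call a flood \emph{idle} if it is built by adding null newcomers one at a time. An idle flood has zero utility and affects nobody, so it is good.

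Suppose that $F$ is obtained from an idle flood by changing values, with none raised by more than $2\zeta$. By reporting the new values, the idle users gain at least $U(F)-2k\zeta$, by Lemma~\ref{lem:myerson}(b). Claim~\ref{cl:step} with $c=2k\zeta$ then shows that $F$ is light. It therefore suffices to find idle floods of every size with all values above $w-\zeta$.

If $w=0$, use zeros. If $w>0$, a single newcomer with value in $(w-\zeta,w)$ is idle. Let $F_0$ be a nonempty idle flood with values in that interval. Let $y$ be its smallest value, and let $w_0=r(Z+F_0)$. We show that $w_0\ge y$, so that $F_0$ can be extended by any value in $(w-\zeta,y)$.

Suppose that $w_0<y$, and let $w_0<z<\min\{y,w_0+\zeta\}$. The flood $F_0+z$ is light, because $F_0+(w_0-\zeta)^+$ is idle. Its newest member is active, so all of $F_0$ is active by Lemma~\ref{lem:basic}(b). By Claim~\ref{cl:low}, $F_0+z$ is good. It is also good when $z$ is null. Claim~\ref{cl:walk} on $[0,z]$ now says that the members of $F_0$ have zero utility in $Z+F_0+z$, a contradiction.
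\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:cheap}]
All floods in this proof have values in $[0,w+\zeta]$, so each is either good or a light crash. If single newcomers with values decreasing to $w$ are crashes, take $N=0$. Otherwise choose $t\in(w,w+\zeta]$ so that no single newcomer with value in $(w,t]$ is a crash.

Let $f=u(\cdot\,;Z)$. Call a flood $F$ \emph{quiet} if the users of $Z$ keep their utilities and $u_b(Z+F)=f(v_b)$ for all $b\in F$. By Claim~\ref{cl:walk}, a single newcomer with value in $(w,t]$ is quiet. Let $N\ge1$ be the largest integer such that all floods with at most $N$ members and values in $(w,t]$ are quiet. It exists by Lemma~\ref{lem:myerson}(c), since $f(t)>0$.

Put $\lambda=\ell/(2K)$. If $F$ is a crash and $b\in F$ has value in $(w,t]$, then
\begin{equation}\label{eq:crash}
u_b(Z+F)\le(1-\lambda)f(v_b).
\end{equation}
Indeed, $(F\setminus\{b\})\cup\{j\}$ gains at least $\ell-\alpha\ge\ell/2$ by withdrawing $F\setminus\{b\}$. This leaves $b$ with utility $f(v_b)$, and Lemma~\ref{lem:share} gives~\eqref{eq:crash}.

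For $T\in(w,t]^N$, let $E(T)$ be the set of $z\in[0,t]$ for which $T+z$ is a crash. We next prove the following implication for $y\in[0,t]$.
\begin{quote}
$(\ast)$ If $E(T)\cap[0,y]$ is finite, then so is $E(T')\cap[0,y]$ for every $T'\in(w,t]^N$, and $u(\cdot\,;Z+T)=f$ on $[0,y]$.
\end{quote}
Let $z\in[0,y]\setminus E(T)$ and $b\in T$. Since $T$ is quiet, Claim~\ref{cl:walk} on $[0,z]$ gives $u_b(Z+T+z)=f(v_b)$. Change $v_b$ within $(w,t]$ by less than $\lambda f(v_b)/2$. Both $f$ and the utility of $b$ are $1$-Lipschitz in $v_b$, so~\eqref{eq:crash} fails for the new flood. The new flood is therefore not a crash. The size of this step does not depend on $z$, and finitely many such steps lead to any $T'$. Hence $E(T')\cap[0,y]\subseteq E(T)$, and each member $b$ of $T'$ has utility $f(v_b)$ in $Z+T'+z$.

Suppose in addition that $z\ne w$, and fix $b\in T$. We have just shown that the utility of $b$ against $Z+(T\setminus\{b\})+z$ equals $f$ on $(w,t]$. So $b$ is null at values below $w$. The flood $(T\setminus\{b\})+z$ is not a crash, and its last member has utility $f(z)$. For $z>w$ this holds because the flood is quiet. For $z<w$ it holds because $r(Z+(T\setminus\{b\}))=w$, again by quietness. Now lower $v_b$ to $0$. The flood is good throughout, except possibly when $v_b=w>0$. Claim~\ref{cl:walk} gives $u(z;Z+T)=f(z)$, and continuity completes the proof of $(\ast)$.

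If some $E(T)$ were finite, then $(\ast)$ would give $u(\cdot\,;Z+T')=f$ on $[0,t]$ for every $T'$. By~\eqref{eq:crash}, no $T'+z$ with $z\in(w,t]$ would be a crash. By Claim~\ref{cl:walk}, all these floods would be quiet, contrary to the choice of $N$.

So every $E(T)$ is infinite. Let $y^*$ be its smallest accumulation point. By $(\ast)$ and continuity, $u(\cdot\,;Z+T)=f$ on $[0,y^*]$. A point of $E(T)$ below $w$ is not null, and it is not active by Claim~\ref{cl:low}. It can only equal $r(Z+T)$, so $y^*\ge w$. If $y^*>w$, then~\eqref{eq:crash} and continuity give $f(y^*)\le(1-\lambda)f(y^*)$, which is false. Hence $y^*=w$, and $E(T)$ accumulates at $w$ from above. This proves (ii).

Points of $E(T)$ are not null, so $r(Z+T)\le w$. Also $u(w;Z+T)=f(w)=0$. Since $T$ is quiet, (i) follows.
\end{proof}

\subsection{A Jump Holds the Entry Price in Place}\label{sec:stable}

\begin{lemma}\label{lem:stable}
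Let $w=r(Y+v)$ and $\beta>0$. Suppose that $u(v;Y+z_n)\le u(v;Y)-\beta$ for a sequence $z_n\downarrow w$. Then $r(Y+v')=w$ for all $v'\in[v-\beta/10,v]$, and $v-w\ge\beta/10$.
\end{lemma}

\begin{proof}
Call the user with value $v$ or $v'$ by the name $s$, and put $V=u(v;Y)\ge\beta$. We have $u(v';Y+z_n)\le V-\beta$ and $u(v';Y)\ge V-\beta/10$. So $z_n$ is not null for $Y+v'$, and $r(Y+v')\le w$.

Suppose that $r(Y+v')<w$. Form $Z$ by adding to $Y+v'$ a user $a$ whose value $y$ is slightly below $w$. Since $y$ is null for $Y+v$, we have $u(v;Y+y)=V$, and so $V-\beta/10\le u_s(Z)\le V$. If $a$ reports $z_n$, it harms $s$ by some $\ell\ge0.9\beta$, at a cost of at most $z_n-y$. As $y\uparrow w$, the utility $u_a(Z)$ tends to $u(w;Y+v')>0$. So for suitable $y$ and $n$, Lemma~\ref{lem:cheap} applies with $a$ as the deviator and $s$ as the victim.

Since $r(Z)\le y<w$, that lemma provides a flood $F$ with values below $w$. It has an active member, its total utility is at most $\ell/300$, and $u_s(Z+F)\le u_s(Z)-\ell\le V-\ell$.

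Let $b=a$ if $a$ is active in $Z+F$, and otherwise let $b$ be an active member of $F$. At $Z+F$, the coalition $(F\cup\{a,s\})\setminus\{b\}$ has utility at most $V-\ell+\ell/300$. Let $s$ report $v$ while the other members withdraw. Since $v_b<w$, the user $b$ is now null and its utility drops to zero. The coalition obtains at least $V-\beta/10$, which is a strict gain. This contradicts GRHP.

Finally, $s$ is active at $v'=v-\beta/10$, so $w\le v'$ by Lemma~\ref{lem:basic}(c).
\end{proof}

\begin{lemma}\label{lem:twin}
If $r(Y+z)\ge w$ for all $z>w$ sufficiently close to $w$, then $r(Y)\ge w$.
\end{lemma}

\begin{proof}
Suppose that $\gamma=u(w;Y)>0$. Choose $v\in(w,w+\gamma/20)$ inside an open interval $(w,\bar z)$ on which the hypothesis holds. By Lemma~\ref{lem:basic}(c), $w'=r(Y+v)$ lies in $[w,v]$. For $z$ slightly above $w'$,
\[
u(v;Y+z)\le v-w<\gamma/2\le u(v;Y)-\gamma/2.
\]
Lemma~\ref{lem:stable} gives $v-w'\ge\gamma/20$, a contradiction.
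\end{proof}

\subsection{Lowering a Bid to the Entry Price}\label{sec:lower}

Fix a user $j$ who belongs to all profiles below, and write $G(Z)=u_j(Z)$. Fix also numbers $w$ and $L\ge0$. A profile $Z$ is \emph{tight} if
\[
r(Z)=w\qquad\text{and}\qquad\liminf_{z\downarrow w}G(Z+z)\le L.
\]

Suppose that $r(Z)=w$, that $z_n\downarrow w$, and that $\limsup_nG(Z+z_n)\le G(Z)-\kappa$ for some $\kappa>0$. For large $n$, the newcomer and $j$ together gain at least $\kappa/2$ when the newcomer withdraws. By Lemma~\ref{lem:share}, every $b\in Z\setminus\{j\}$ satisfies
\begin{equation}\label{eq:entry}
u_b(Z+z_n)\le u_b(Z)-\kappa\,u_b(Z)/(2K).
\end{equation}
If $b$ is active, Lemma~\ref{lem:stable} then gives
\begin{equation}\label{eq:small}
u_b(Z)\le20K(v_b-w)/\kappa.
\end{equation}
In particular,~\eqref{eq:small} holds whenever $Z$ is tight and $G(Z)\ge L+\kappa$.

\begin{lemma}\label{lem:persist}
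Let $v_0<v_1$ and $u(v_0;Y)>0$. Suppose that $Y+v_1$ is tight and that $G(Y+v)\ge L+2\kappa$ on $[v_0,v_1]$ for some $\kappa>0$. Then $Y+v_0$ is tight.
\end{lemma}

\begin{proof}
Let $s$ be the user whose value varies, and let $\beta=\kappa\,u(v_0;Y)/(2K)$. Choose $z_n\downarrow w$ with $\limsup_nG(Y+v_1+z_n)\le L$. Partition $[v_0,v_1]$ into cells of length at most $\delta$, where $\delta\le\beta/10$ and $2H\delta/\beta\le\kappa$. Going down from $v_1$, we show that each partition point $v$ satisfies $r(Y+v)=w$ and
\[
G(Y+v+z_n)\le L+(2H/\beta)\,S_n(v)+o(1)\qquad(n\to\infty).
\]
Here $S_n(v)\le\delta$ is the sum of the values $e$ on the cells above $v$, computed for $s$ against $Y+z_n$.

This holds at $v_1$. Assume it at $v$, and let $v'<v$ be the next point. By~\eqref{eq:entry}, $u(v;Y+z_n)\le u(v;Y)-\beta$ for large $n$. Lemma~\ref{lem:stable} gives $r(Y+v')=w$.

At $Y+v'+z_n$, consider the coalition of $s$ and the newcomer, whose utility is at most $z_n-w$. Withdrawing the newcomer gains it at least $\beta-\delta-(z_n-w)$, which exceeds $\beta/2$ for large $n$. The gain of $j$ is at most $H$. Having $s$ report $v$ instead loses the coalition at most $e(v',v)+z_n-w$. By Lemma~\ref{lem:mix},
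\[
G(Y+v'+z_n)-G(Y+v+z_n)\le(2H/\beta)\bigl(e(v',v)+z_n-w\bigr).
\]
This completes the induction. Let $\delta\to0$.
\end{proof}

We say that a statement holds \emph{for all thin $T=(z_1,\dots,z_N)$} if it holds for all $z_1>w$ sufficiently close to $w$, all $z_2>w$ sufficiently close to $w$ given $z_1$, and so on. Finitely many such statements hold simultaneously for all thin $T$. For $m>L$, a profile $Z$ is \emph{$m$-anchored} if there is $N\ge0$ such that, for all thin $T$ of length $N$, the profile $Z+T$ is tight and $G(Z+T)\ge m$.

\begin{lemma}\label{lem:line}
Let $L<m'<m$ and $v_1>\max\{w,r(Y)\}$. Suppose that $Y+v_1$ is $m$-anchored, that $G(Y)\ge m$, and that $G(Y+v)\ge m$ for all $v\in(r(Y),v_1]$. Then $Y$ is $m'$-anchored.
\end{lemma}

\begin{proof}
Let $N$ witness that $Y+v_1$ is anchored, and let $s$ be the user whose value varies.

\smallskip\noindent\emph{Step 1: $Y+v_0$ is $m'$-anchored, with the same $N$, whenever $\max\{w,r(Y)\}<v_0<v_1$.}

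Put $\gamma=u(v_0;Y)>0$, $\eta=m-m'$ and $\beta=\eta\gamma/(8K)$. Choose $\delta>0$ with
\[
\delta\le\min\{1,\ \beta/2,\ \eta/8\}\qquad\text{and}\qquad(2H/\beta)(H+2)\,\delta\le\eta/2.
\]
Write $W_v=Y+v+T$, and let $U(v)$ be the total utility of $T$ in $W_v$. For all thin $T$ the following hold.
\begin{enumerate}[label=(\alph*),leftmargin=8mm,itemsep=1pt]
\item $W_{v_1}$ is tight and $G(W_{v_1})\ge m$.
\item If $W_v$ is tight and $G(W_v)\ge m'$, then $U(v)\le\delta^2$.
\item $u(v_0;Y+T)>0$.
\end{enumerate}
Item (b) follows from~\eqref{eq:small} with $\kappa=m'-L$. For (c), add the members of $T$ to $Y+v_0$ in order. By thinness, each is below $v_0$ and differs from the current entry price, so it is null or active. In either case $s$ stays active, by Lemma~\ref{lem:basic}(a) or (b).

Fix such a $T$. Partition $[v_0,v_1]$ into at most $H/\delta+1$ cells of length at most $\delta$. Let $v$ be the upper end of a cell, and assume that $U(v)\le\delta^2$. Let $e$ be the value from Lemma~\ref{lem:myerson}(b) on this cell, for $s$ against $Y+T$. We claim that every $v'$ in the cell satisfies
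\begin{equation}\label{eq:cell}
G(W_{v'})\ge\min\bigl\{G(W_v)-(2H/\beta)(e+\delta^2),\ \ m-\eta/2\bigr\}.
\end{equation}

\emph{Case 1: $u(v;Y)-u(v;Y+T)\ge\beta$.} At $W_v$, the coalition $T\cup\{s\}$ gains at least $\beta/2$ by withdrawing $T$. It loses at most $e+\delta^2$ when $s$ reports $v'$. Lemma~\ref{lem:mix} gives the first bound in~\eqref{eq:cell}.

\emph{Case 2: $U(v')\ge2\delta$.} When $s$ reports $v'$ at $W_v$, it loses at most $\delta$ and $T$ gains at least $\delta$. By GRHP, $G(W_{v'})\ge G(W_v)$.

\emph{Case 3: neither holds.} At $W_{v'}$, withdrawing $T$ gains $T\cup\{j\}$ at least $m-G(W_{v'})-2\delta$. The gain of $s$ is less than $\beta+\delta\le2\beta$, and its new utility is at least $\gamma$. By Lemma~\ref{lem:share}, $m-G(W_{v'})\le2\delta+2\beta K/\gamma\le\eta/2$. This proves~\eqref{eq:cell}.

Now go through the cells from $v_1$ down. The terms $e+\delta^2$ sum to at most $(H+2)\delta$, so~\eqref{eq:cell} keeps $G(W_{v'})\ge m'$ throughout the current cell. By (c) and Lemma~\ref{lem:persist}, applied to $Y+T$, the profile at the lower end of the cell is tight. Then (b) supplies the assumption for the next cell. Hence $W_{v_0}$ is tight and $G(W_{v_0})\ge m'$.

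\smallskip\noindent\emph{Step 2: $r(Y)\le w$.}

Suppose that $r(Y)>w$, and put $\lambda=(m'-L)/4$. Choose $v_0<v_1$ in $(r(Y),r(Y)+\lambda)$. By Step~1 and~\eqref{eq:small}, there is a tight profile $W=Y+v_0+T$ with $G(W)\ge m'$ in which $T$ has total utility at most $\lambda$. Choose $z\in(w,r(Y))$ with $z<w+\lambda$ and $G(W+z)<L+\lambda$. Let $a$ be the newcomer of value $z$. It is active in $W+z$, with utility less than $\lambda$. Consider three deviations at $W+z$.
\begin{itemize}[leftmargin=6mm,itemsep=1pt]
\item The coalition $\{a,j\}$ gains by withdrawing $a$. This cannot harm $T$, so $T$ has total utility at most $\lambda$ in $W+z$.
\item Hence $T\cup\{a,j\}$ gains by withdrawing $T$ and $a$. This cannot harm $s$, so $u_s(W+z)\le u(v_0;Y)<\lambda$.
\item Hence $T\cup\{s,j\}$ gains by withdrawing $T$ and $s$, because $G(Y+z)=G(Y)\ge m$.
\end{itemize}
The last deviation makes $a$ null and so harms it, a contradiction.

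By Steps 1 and 2, $Y+v_0$ is $m'$-anchored with the same $N$ for all $v_0\in(w,v_1)$. Taking $v_0$ as the first entry of a thin sequence of length $N+1$ shows that $Y$ is $m'$-anchored.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:key}}

We may assume that $G(Z)\ge c$, since otherwise $F=\emptyset$ works. Let $H$ be one more than the largest value in $Z$. By Lemma~\ref{lem:basic}(c), every profile in which $j$ is active has entry price at most $H-1$.

Let $Y_i$ be $Z$ together with $i$ users of value $H$. By Lemma~\ref{lem:myerson}(c), $G(Y_i)\to0$. So there is a least $i$ such that $G(Y_i+v)<c$ for some $v\in(r(Y_i),H]$. By minimality, $G(Y_0),\dots,G(Y_i)$ are all at least $c$. Write $Y=Y_i$. We show that $Y$ is $m$-anchored for some $w<H$ and some $L<m\le c$.

\smallskip\noindent\emph{Case 1: $\liminf_{v\downarrow r(Y)}G(Y+v)<c$.} Let $L$ be this lower limit and $w=r(Y)$. Then $Y$ is $c$-anchored with $N=0$.

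\smallskip\noindent\emph{Case 2: otherwise.} For $v\in(r(Y),H]$, define
\[
M(v)=\min\Bigl\{c,\ \inf_{r(Y)<v'\le v}G(Y+v')\Bigr\}.
\]
Then $M(H)<c$, while $M(v)\to c$ as $v\downarrow r(Y)$. Choose $v_0$ with $M(v_0)>M(H)$, and let $\gamma=u(v_0;Y)>0$. By Lemma~\ref{lem:myerson}(b), a sufficiently fine partition of $[v_0,H]$ has a cell $[p,q]$ with $M(p)-M(q)>100K\,e(p,q)/\gamma$. Hence some $v'\in(p,q]$ satisfies
\[
L:=G(Y+v')<M(p)-100K\,e(p,q)/\gamma.
\]
At $Y+p$, the user of value $p$ has utility at least $\gamma$. By reporting $v'$, it harms $j$ by $\ell=G(Y+p)-L\ge M(p)-L$, at a cost of at most $e(p,q)<\gamma\ell/(100K)$. Lemma~\ref{lem:cheap} shows that $Y+p$ is $M(p)$-anchored, with $w=r(Y+p)$. This user stays active in the resulting tight profiles, so $p>w$ by~\eqref{eq:small}. By Lemma~\ref{lem:line}, $Y$ is $m$-anchored for any $m\in(L,M(p))$.

\smallskip
In both cases, apply Lemma~\ref{lem:line} with $v_1=H$ to $Y_{i-1},\dots,Y_0$ in turn, each time lowering $m$ while keeping it above $L$. Its hypotheses hold by the minimality of $i$. We conclude that $Z=Y_0$ is anchored.

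Thus $r(Z+T)=w$ for all thin $T$ of some length $N$. Applying Lemma~\ref{lem:twin} $N$ times, removing the last entry of $T$ each time, gives $r(Z)\ge w$. So $t>w$, and we may choose a thin $T$ with all values below $t$. Since $Z+T$ is tight and $L<c$, there is $z<t$ with $G(Z+T+z)<c$. Take $F=T+z$. \qed

\end{document}
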